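\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{problem}{Spectrum Estimation}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\renewcommand{\thealgo}{P.\arabic{algo}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\OO}{\mathrm O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
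\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Matrix--vector complexity of sample covariance spectra]{The Matrix--Vector Complexity of the Spectrum of Large Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many matrix--vector products are needed to estimate the eigenvalue distribution of an $N\times N$ sample covariance matrix. The underlying entries are iid with all moments, and the aspect ratio stays away from $0$, $1$ and $\infty$. The population covariance is unknown and arbitrary, with spectrum in a fixed, sufficiently wide compact subinterval of $(0,\infty)$. For $q\le N^{1-\epsilon}$ adaptive products, the minimax Wasserstein error is $q^{-2}+(Nq)^{-1/2}$, up to a factor $N^{o(1)}$ in general and up to constants when $q\le N^{1/3-\epsilon}$. This is a quadratic speedup over general symmetric matrices. For spiked populations under a nondegeneracy condition that allows several bands, small gaps and cusps, the term $q^{-2}$ disappears after $\OO(\log N)$ products, and logarithmically many are necessary. The support and the bulk density are then also recovered at the rate $N^{\epsilon}(Nq)^{-1/2}$. The upper bounds are attained by postprocessing the Lanczos iteration. The proofs rest on a uniform bound for the variation of deformed Marchenko--Pastur densities and on a comparison of Wishart sums beyond the range of their Gaussian approximation.
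\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a large sample covariance matrix $W$ is the starting point of principal component analysis, spike detection and covariance shrinkage. When $W$ is too large to diagonalize, the spectrum has to be inferred from products $\mathbf v\mapsto W\mathbf v$. For a general symmetric matrix of bounded norm and large dimension, $q$ products determine the eigenvalue distribution to accuracy of order $1/q$, and no better \cite{BJMMR,BKM,CTU}.

Abi Younes, Ding and Trogdon \cite{ADT} showed that sample covariance matrices can be far cheaper. Suppose that the asymptotic density lives on one interval and is an analytic, nonvanishing multiple of a semicircle density. Then $\OO(\log N)$ Lanczos steps locate the two edges to within $N^{-1/2+\epsilon}$ and count the spikes. Their method continues the computed Jacobi matrix by constants, so it is tied to this shape of the density. It leaves open whether the gain comes from the shape or from the sampling itself, and what the best possible gain is.

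We answer both questions. Sampling alone gives a quadratic speedup for every well-conditioned population, and in the worst case it gives no more. The exponential speedup needs only one nondegeneracy condition, which has nothing to do with the number of bands or the type of their endpoints.

\subsection{The model and the problem}
Let $X=(x_{ij})$ be an $N\times M$ random matrix and set
\begin{equation}\label{eq:model}
W=\Sigma^{1/2}XX^*\Sigma^{1/2}.
\end{equation}

\begin{assumption}\label{as}
Fix $0<\tau<1<\kappa$.
\begin{enumerate}
\item[(a)] The $x_{ij}$ are real and iid, with $\E x_{ij}=0$, $\E x_{ij}^2=1/M$ and $\E|\sqrt Mx_{ij}|^k\le C_k$ for every $k$.
\item[(b)] The ratio $c=N/M$ satisfies $\tau\le c\le\tau^{-1}$ and $|c-1|\ge\tau$.
\item[(c)] $\Sigma$ is a deterministic member of $\cP=\{\Sigma\in\R^{N\times N}: \Sigma=\Sigma^*,\ I\preceq\Sigma\preceq\kappa I\}$.
\end{enumerate}
\end{assumption}

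The empirical spectral distribution (ESD) of $W$ is $\mu_W=N^{-1}\sum_i\delta_{\lambda_i(W)}$. For probability measures with distribution functions $F$ and $F'$, we use the Wasserstein distance $d_1=\|F-F'\|_{L^1}$ and the Kolmogorov distance $d_\infty=\|F-F'\|_{L^\infty}$. Between two ESDs, $d_1$ is the average difference of the ordered eigenvalues.

A \emph{$q$-query algorithm} knows $N$, $M$ and the constants of the model. It computes at most $q$ products $W\mathbf v$ in exact arithmetic, and each $\mathbf v$ may depend on earlier answers and on a random seed. It then returns a probability measure $\widehat\mu$.

\begin{problem}
For $\mathcal C\subset\cP$, determine $\cE(q,\mathcal C)$, the infimum of all $\delta$ for which some $q$-query algorithm satisfies
\[
\mathbb P\big(d_1(\widehat\mu,\mu_W)\le\delta\big)\ge 2/3\quad\text{for every }\Sigma\in\mathcal C.
\]
\end{problem}

To describe the second class that we consider, recall the deformed Marchenko--Pastur law \cite{BS,SC}. For a probability measure $H$ on $[1,\kappa]$ put
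\begin{equation}\label{eq:Phi}
\Phi_H(\omega)=\omega+c\int\frac{\sigma\omega}{\omega-\sigma}H(\dd\sigma),\qquad
\ell=\tfrac12(1-\sqrt c)^2,\qquad L=2\kappa(1+\sqrt c)^2.
\end{equation}
For $z\in\C_+$, the equation $\Phi_H(\omega)=z$ has exactly one solution $\omega_H(z)\in\C_+$, and this solution is analytic in $z$. The relation
\begin{equation}\label{eq:m}
-\frac1{\omega_H(z)}=c\,m_H(z)-\frac{1-c}{z}
\end{equation}
defines the Stieltjes transform $m_H(z)=\int(x-z)^{-1}\mu_H(\dd x)$ of a probability measure
\[
\mu_H=w_0\delta_0+\varrho_H(x)\,\dd x,\qquad w_0=(1-1/c)_+,\qquad \supp\varrho_H\subset[2\ell,L/2].
\]
When $H$ is the ESD of $\Sigma$, we call $\mu_H$ the asymptotic spectral distribution (ASD) of $W$.

\begin{definition}\label{def:reg}
Fix $\tau_1\in(0,1]$ and an integer $r\ge0$. A measure $H$ is \emph{regular} if $|\omega_H(z)-\sigma|\ge\tau_1$ for all $z\in\C_+$ and $\sigma\in\supp H$. The class $\cR$ consists of those $\Sigma\in\cP$ for which there is $\Sigma_0\in\cP$ with regular ESD and $\operatorname{rank}(\Sigma-\Sigma_0)\le r$.
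\end{definition}

In terms of the companion transform $m=-1/\omega_H$, regularity is the familiar bound $|1+m\sigma|\gtrsim1$. It follows from the hypotheses of \cite{ADT}, and we need nothing else from those hypotheses. By Lemma~\ref{lem:basic}(d), it holds with a suitable $\tau_1$ whenever $H$ gives mass $\gtrsim h$ to each interval of small radius $h$ centered on its support. Several bands, arbitrarily small gaps and cusps are therefore allowed.

\subsection{An overview of the results and the approach}
Theorems~\ref{thm:general}, \ref{thm:regular} and \ref{thm:lower} combine to give the following.

\begin{theorem*}[Informal]
Suppose Assumption~\ref{as} holds, with $\kappa$ large enough and $\tau_1$ small enough in terms of $\tau$. Fix $\epsilon>0$. For $2\le q\le N^{1-\epsilon}$,
\[
\cE(q,\cP)=N^{o(1)}\Big(\frac1{q^2}+\frac1{\sqrt{Nq}}\Big),
\qquad\text{and}\qquad
\cE(q,\cR)=\frac{N^{o(1)}}{\sqrt{Nq}}\quad\text{if }\frac q{\log N}\to\infty .
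\]
For fixed $\alpha$, the number of products that is necessary and sufficient for accuracy $N^{-\alpha}$ is as follows.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & $0<\alpha<1/2$ & $1/2\le\alpha<2/3$ & $2/3\le\alpha<1$\\
\midrule
all populations, $\cP$ & $\Theta(N^{\alpha/2})$ & $\Theta(N^{\alpha/2})$ & $N^{2\alpha-1+o(1)}$\\
regular populations, $\cR$ & $\Theta(\log N)$ & $N^{2\alpha-1+o(1)}$ & $N^{2\alpha-1+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem*}

The restrictions on $\kappa$ and $\tau_1$ are used only in the lower bounds. On $\cR$ we also recover the support and the density. In \cite{ADT} the rate $N^{-1/2}$ for the bulk density is observed numerically and its proof is left open. We obtain this rate, up to $N^\epsilon$, for a different estimator built from the same Lanczos output.

There are three main ideas. First, the range of $\omega_H$ is convex in the hyperbolic geometry of $\C_+$. We deduce that $\varrho_H$ has bounded variation uniformly in $H$, however many bands it has (Theorem~\ref{thm:BV}). Smoothing at scale $1/q$ therefore moves $\mu_H$ by only $q^{-2}$.

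Second, for regular $H$ the function $\Phi_H$ stays analytic at edges and cusps, where $m_H$ does not. We fit $\Phi_H$ at a small fixed distance from the spectrum and continue it analytically the rest of the way.

Third, an atom of $H$ of mass $K^{-2}$ spreads under sampling into a band of width about $1/K$. Hence $K$ light atoms survive as separate bands, and their masses can be changed without changing the first $K-1$ moments. To show that no adaptive algorithm with $q\ll K$ products sees this change, we compare sums of $p\times p$ Wishart matrices with about $m$ degrees of freedom for all $p\le m^{1-\epsilon}$ (Theorem~\ref{thm:wishart}). This range carries the lower bound to the crossover $q\approx N^{1/3}$.

\subsection{Review and discussion of earlier work}
The closest results fall into three groups.
\begin{itemize}
\item \textbf{General symmetric matrices.} Stochastic Lanczos quadrature and Chebyshev moment matching reach accuracy $\delta$ with $\OO(1/\delta)$ products when $\delta$ is above $N^{-1/2}$ by logarithmic factors \cite{BKM,CTU}. Matching lower bounds appear in \cite{BJMMR,MMSUW}. Our first algorithm is the kernel polynomial method \cite{WWAF} with a multilevel allocation of starting vectors, as in \cite{HT}. What is new is its rate on $\cP$ and the optimality of that rate.
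\item \textbf{Structured spectra.} Continuing a Jacobi matrix by constants goes back to the recursion method \cite{HHK}. It is justified for single-band covariance models in \cite{ADT}, through the perturbation theory of \cite{DT}. Algebraic models of multi-band Stieltjes transforms are fitted in \cite{AHHM}. The convex fit of the Marchenko--Pastur equation in our second algorithm is due to El Karoui \cite{EK}, who applies it to the full sample spectrum in order to estimate $H$. We estimate $\mu_H$, which is stable even though $H$ is not.
\item \textbf{Adaptive lower bounds.} Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN} reduce adaptive algorithms to block Krylov data, and then compare two spectra with matching moments by replacing Wishart matrices with Gaussian ones. The reduction is also used in \cite{BN}, and the comparison is refined in \cite{DEM}, where it needs $N\gtrsim q^6$. We use the reduction but not the Gaussian approximation, which fails unless $p^3=o(m)$ \cite{BDER}. The bound $(Nq)^{-1/2}$ uses the Gaussian conditioning of \cite{SER}.
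\end{itemize}

\subsection{Organization and conventions}
Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:dMP} studies the ASD. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{sec:app} contains the proof of a local law that we use as a tool.

Throughout, $N$ is large. Constants in $\lesssim$, $\asymp$ and $\OO(\cdot)$ may depend on fixed parameters, but not on $N$, $q$, $\Sigma$ or $H$. An event holds with overwhelming probability if its complement has probability $\OO(N^{-D})$ for every $D$. We write $\xi\prec\zeta$ if, for each $\epsilon>0$, $|\xi|\le N^\epsilon\zeta$ with overwhelming probability.

Let $\Xi$ be the event that $\mu_W(\{0\})=w_0$ and all nonzero eigenvalues of $W$ lie in $[\ell,L]$. Since $\lambda_i(XX^*)\le\lambda_i(W)\le\kappa\lambda_i(XX^*)$, the rigidity of the eigenvalues of $XX^*$ \cite[Theorem 2.10]{BEKYY} shows that $\Xi$ holds with overwhelming probability.

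\section{The Lanczos iteration and the proposed algorithms}\label{sec:alg}

From a unit vector $\mathbf b$, $n$ Lanczos steps use $n$ products and return an $n\times n$ Jacobi matrix $J_n(W,\mathbf b)$. Its spectrum lies in the convex hull of that of $W$, and
\begin{equation}\label{eq:gauss}
\mathbf e_1^*f(J_n)\mathbf e_1=\mathbf b^*f(W)\mathbf b\quad\text{for all polynomials $f$ of degree at most }2n-1;
\end{equation}
see, e.g., \cite{CTU}. If the iteration terminates early, \eqref{eq:gauss} holds for all $f$. The starting vectors $\mathbf b_1,\mathbf b_2,\dots$ below are independent and uniform on the unit sphere.

\subsection{Arbitrary populations}
Let $T_j$ be the Chebyshev polynomials. Let $\mathcal K_n$ be the Jackson kernel on $[-\pi,\pi]$. It is an even, nonnegative trigonometric polynomial of degree at most $n$ with $\int\mathcal K_n=1$ and $\int t^2\mathcal K_n(t)\dd t\lesssim n^{-2}$. Set $g_j=\int\mathcal K_n(t)\cos(jt)\dd t\in[-1,1]$.

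\begin{algo}[Multilevel spectrum estimation]\label{alg:1}
\emph{Input:} $W$ and a budget $q\ge2$.
\begin{enumerate}
\item Set $n=\lfloor q/2\rfloor$, $h_n=\sum_{j\le n}1/j$, and $k_j=\lceil q/(2jh_n)\rceil$ for $1\le j\le n$.
\item For $i\le k_1$, run Lanczos from $\mathbf b_i$ for $\#\{j\le n:k_j\ge i\}$ steps.
\item Using \eqref{eq:gauss}, compute $\widehat t_j=k_j^{-1}\sum_{i\le k_j}\mathbf b_i^*T_j(W/L)\mathbf b_i-w_0T_j(0)$, and set
\[
\widehat G(\phi)=\frac{(1-w_0)\phi}{\pi}+\frac2\pi\sum_{j=1}^n g_j\widehat t_j\frac{\sin j\phi}{j}.
\]
\item Return a probability measure $\widehat\mu$ on $[0,L]$ whose distribution function is closest in $L^1[0,L]$ to $1-\widehat G(\arccos(x/L))$.
\end{enumerate}
\end{algo}

The number of products is $\sum_jk_j\le n+q/2\le q$.

\subsection{Regular populations}

\begin{algo}[ASD estimation by analytic continuation]\label{alg:2}
\emph{Input:} $W$, a budget $q$, and parameters $\tau_1$, $\eta_0\in(0,1)$ and $C_0$.
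\begin{enumerate}
\item Set $n=\lceil C_0\log N\rceil$ and $k=\lfloor q/n\rfloor$. Run $n$ Lanczos steps from each of $\mathbf b_1,\dots,\mathbf b_k$.
\item On $Q=[0,L]+\ri[\eta_0,1]$, define
\[
\widehat m(z)=\frac1k\sum_{i=1}^k\mathbf e_1^*\big(J_n(W,\mathbf b_i)-z\big)^{-1}\mathbf e_1,\qquad
\widehat\omega(z)=-\Big(c\,\widehat m(z)-\frac{1-c}z\Big)^{-1}.
\]
\item Let $\mathcal S=\{\sigma\in[1,\kappa]:\dist(\sigma,\widehat\omega(Q))\ge\tau_1/2\}$. Find a probability measure $\widehat H$ on $\mathcal S$ that minimizes $\sup_{z\in Q}|\Phi_{\widehat H}(\widehat\omega(z))-z|$.
\item Return $\widehat\mu=\mu_{\widehat H}$ and $\widehat\varrho=\varrho_{\widehat H}$. If a step is undefined, use $\widehat H=\delta_1$.
\end{enumerate}
\end{algo}

Step 3 is a convex problem, because $\Phi_H$ is affine in $H$. It uses no further products.

\section{The deformed Marchenko--Pastur law for an arbitrary population}\label{sec:dMP}

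\subsection{Basic estimates}
Let $H$ be any probability measure on $[1,\kappa]$; we drop the subscript $H$. Put $\nu(\dd\sigma)=c\sigma^2H(\dd\sigma)$ and $\mathcal I(\omega)=\int|\omega-\sigma|^{-2}\nu(\dd\sigma)$. Then
\begin{equation}\label{eq:Phi2}
\Phi(\omega)=\omega+c\int\sigma\,\dd H+\int\frac{\nu(\dd\sigma)}{\omega-\sigma},\qquad
\im\Phi(\omega)=(1-\mathcal I(\omega))\im\omega .
\end{equation}
This is the form studied by Biane \cite{Bi}. The next lemma collects facts that are essentially contained in \cite{Bi,SC}, with the uniformity that we need.

\begin{lemma}\label{lem:basic}
Let $z,z'$ range over a fixed bounded subset of $\C_+$. Write $\eta=\im z$ and $y=\im\omega(z)$.
\begin{enumerate}
\item[(a)] $\omega(\C_+)=\{\omega\in\C_+:\mathcal I(\omega)<1\}$. Moreover, $y\ge\eta$, $|z|\lesssim|\omega(z)|\lesssim1$, and $|z-z'|\le2|\omega(z)-\omega(z')|$.
\item[(b)] $\re\omega'(z)>0$ and $|\omega'(z)|\lesssim\min\{y^{-2},\eta^{-2/3}\}$. Hence $\omega$ extends to $\R$, is uniformly $1/3$-H\"older on bounded sets, and
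\begin{equation}\label{eq:rho}
\varrho(x)=\frac{\im\omega(x)}{\pi c\,|\omega(x)|^2},\qquad x>0 .
\end{equation}
\item[(c)] Suppose $u\in\R\setminus\supp H$, $\Phi'(u)=1-\mathcal I(u)>0$ and $x=\Phi(u)>0$. Then $\omega(x)=u$ and $x\notin\supp\varrho$. If also $u>0$, then $\mu((x,\infty))=H((u,\infty))$.
\item[(d)] If $H([\sigma-\tau_1,\sigma+\tau_1])\ge4\tau_1^2/c$ for every $\sigma\in\supp H$, then $H$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The description of the range and the bound $y\ge\eta$ follow from \eqref{eq:Phi2} and the uniqueness of $\omega(z)$. Since $\mathcal I<1$ on the range, the Cauchy--Schwarz inequality gives
\[
|z-\omega|\le(c+\sqrt c)\kappa,\qquad |z/\omega-1|\le\sqrt c,\qquad \Big|\frac{z-z'}{\omega(z)-\omega(z')}-1\Big|\le1 .
\]

(b) Again because $\mathcal I<1$,
\[
\re\Phi'(\omega)>\int\Big(\frac1{|\omega-\sigma|^2}-\re\frac1{(\omega-\sigma)^2}\Big)\nu(\dd\sigma)=2y^2\int\frac{\nu(\dd\sigma)}{|\omega-\sigma|^4}\gtrsim y^2 .
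\]
Thus $\omega'=1/\Phi'$ has positive real part and $|\omega'|\lesssim y^{-2}$. The Schwarz--Pick lemma gives $|\omega'|\le y/\eta$, so $|\omega'|^3\lesssim\eta^{-2}$. Integration gives the H\"older bound, and \eqref{eq:rho} is Stieltjes inversion in \eqref{eq:m}.

(c) Near $u$, the map $\Phi$ is conformal and preserves both $\R$ and $\C_+$. Its local inverse is $\omega$, which is therefore real near $x$. Differentiating $z=\Phi(\omega)$ and using \eqref{eq:m}, we get
\[
-m(z)\,\dd z=\frac{1-c}c\Big(\frac{\dd\omega}\omega-\frac{\dd z}z\Big)+\int\Big(\frac{\dd\omega}{\omega-\sigma}+\dd\frac\sigma{\omega-\sigma}\Big)H(\dd\sigma).
\]
Integrate through $\C_+$ from a large positive number to $x$ and take imaginary parts. The two sides give $\pi\mu((x,\infty))$ and $\pi H((u,\infty))$.

(d) If $|\omega-\sigma|<\tau_1$ for some $\sigma\in\supp H$, then $\mathcal I(\omega)\ge cH([\sigma-\tau_1,\sigma+\tau_1])/(2\tau_1)^2\ge1$.
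\end{proof}

\subsection{Bounded variation of the density}
The H\"older bound alone would give the rate $q^{-4/3}$. The rate $q^{-2}$ comes from the following result.

\begin{theorem}\label{thm:BV}
Under Assumption~\ref{as}(b), the total variation of $\varrho_H$ is at most $C(\tau,\kappa)$ for every probability measure $H$ on $[1,\kappa]$.
\end{theorem}

\begin{proof}
Let $v(u)=\inf\{y>0:\mathcal I(u+\ri y)<1\}$. Since $\mathcal I(u+\ri y)$ is strictly decreasing in $y$, the set $\omega(\C_+)$ is the region above the graph of $v$. For real $x$, Fatou's lemma gives $\mathcal I(\omega(x))\le1$. Also $\omega(x)\notin\omega(\C_+)$, since otherwise $x=\Phi(\omega(x))\in\C_+$. Therefore
\[
\im\omega(x)=v(\re\omega(x)).
\]
By Lemma~\ref{lem:basic}, $\re\omega(x)$ is nondecreasing and $|\omega|\asymp1$ on $[\ell,L]$. In view of \eqref{eq:rho}, it suffices to bound the variation of $v$.

The set $\{v>0\}$ lies within distance $\sqrt c\,\kappa$ of $[1,\kappa]$. By the implicit function theorem it is open and $v$ is analytic on it. Since $v$ is upper semicontinuous, it tends to zero at the ends of each component $U$. On $U$, set
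\[
D_\sigma(u)=(u-\sigma)^2+v(u)^2,\qquad\text{so that}\qquad\int D_\sigma(u)^{-1}\nu(\dd\sigma)=1 .
\]
The second derivative $D_\sigma''=2(1+v'^2+vv'')$ does not depend on $\sigma$. Differentiating the identity twice therefore gives
\begin{equation}\label{eq:convex}
(1+v'^2+vv'')\int\frac{\dd\nu}{D_\sigma^2}=\int\frac{(D_\sigma')^2}{D_\sigma^3}\,\dd\nu\ \ge0 .
\end{equation}
It follows that
\[
(v\arctan v')'=v'\arctan v'+\frac{vv''}{1+v'^2}\ \ge\ v'\arctan v'-1 .
\]
The function $v\arctan v'$ vanishes at both ends of $U$, so $\int_Uv'\arctan v'\le|U|$. Since $|t|\le1+\frac4\pi t\arctan t$ for all real $t$, we obtain $\int_U|v'|\le(1+4/\pi)|U|$. Now sum over the components.
\end{proof}

\begin{remark}
Inequality \eqref{eq:convex} says that $u^2+v(u)^2$ is convex, which is the hyperbolic convexity of $\omega(\C_+)$. That hyperbolic convexity controls boundary length is a classical principle; see Brown Flinn \cite{BF}.
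\end{remark}

\subsection{The distance between the ESD and the ASD}

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{as} holds and let $H$ be the ESD of $\Sigma$. Then $d_\infty(\mu_W,\mu_H)\prec N^{-1}$, and hence $d_1(\mu_W,\mu_H)\prec N^{-1}$, uniformly in $\Sigma\in\cP$.
\end{lemma}

The optimal local laws in \cite{FMPW,KY} are stated under regularity conditions on the ASD, so we include a proof in Appendix~\ref{sec:app}.

\section{Analysis of the algorithms}\label{sec:upper}

\subsection{Analysis of Algorithm~\ref{alg:1}}

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{as} holds and fix $\epsilon>0$. For every $\Sigma\in\cP$ and $2\le q\le N^{1-\epsilon}$, the output of Algorithm~\ref{alg:1} satisfies
\[
\E\,d_1(\widehat\mu,\mu_W)\lesssim\frac1{q^2}+\frac{\log q}{\sqrt{Nq}} .
\]
By Markov's inequality, the same bound holds for $\cE(q,\cP)$.
\end{theorem}

\begin{proof}
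Since $d_1(\widehat\mu,\mu_W)\le L+\tr W$, the complement of $\Xi$ contributes $\OO(N^{-1})$. We work on $\Xi$. Let $H$ be the ESD of $\Sigma$. For $\mu\in\{\mu_W,\mu_H\}$, put $\mu^\circ=\mu-w_0\delta_0$ and $G(\phi)=\mu^\circ([L\cos\phi,L])$ for $0<\phi\le\pi$. Extend $G$ to an odd function with $G(\phi+2\pi)=G(\phi)+2(1-w_0)$, and call the two resulting functions $G_W$ and $G_H$. In $L^2$,
\[
G(\phi)=\frac{(1-w_0)\phi}\pi+\frac2\pi\sum_{j\ge1}\frac{\sin j\phi}j\int T_j(x/L)\,\mu^\circ(\dd x).
\]
The choice made in Step 4 gives $d_1(\widehat\mu,\mu_W)\le2L\|\widehat G-G_W\|_{L^1[0,\pi]}$.

Given $W$, the mean of $\widehat G$ is $\mathcal K_n*G_W$. If $A$ is symmetric and $\|A\|\le1$, then $\mathbf b^*A\mathbf b$ has variance at most $2/N$. Parseval's identity yields
\[
\E\big[\|\widehat G-\mathcal K_n*G_W\|_{L^2}^2\,\big|\,W\big]\lesssim\sum_{j\le n}\frac1{Nk_jj^2}\le\frac{2h_n^2}{Nq}.
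\]
By Theorem~\ref{thm:BV}, $G_H'(\phi)=L|\sin\phi|\,\varrho_H(L\cos\phi)$ has variation $\OO(1)$ over a period. Hence $\|G_H(\cdot+t)+G_H(\cdot-t)-2G_H\|_{L^1[0,\pi]}\lesssim t^2$. As $\mathcal K_n$ is even,
\[
\|\mathcal K_n*G_W-G_W\|_{L^1[0,\pi]}\lesssim\int t^2\mathcal K_n(t)\,\dd t+\|G_W-G_H\|_\infty\lesssim q^{-2}+d_\infty(\mu_W,\mu_H).
\]
By Lemma~\ref{lem:local}, the last term has mean $\OO(N^{-1+\epsilon/2})=\OO((Nq)^{-1/2})$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:2}}
We use the following consequence of Beurling's projection theorem and the two-constants theorem \cite[Chapter III]{GM}. Let $f$ be analytic near the closed disc $B(w,R)$, with $|f|\le A$ there. Suppose that $|f|\le\delta\le1\le A$ on the part within $B(w,R)$ of a continuum that meets both $B(w,h)$ and the complement of $B(w,R)$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:beurling}
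|f(w)|\le A\,\delta^{1-C\sqrt{h/R}} .
\end{equation}

\begin{theorem}\label{thm:regular}
Suppose Assumption~\ref{as} holds and fix $\tau_1$, $r$ and $\epsilon\in(0,1/4)$. There are constants $\eta_0$ and $C_0$ with the following property. Let $\Sigma\in\cR$, let $H$ be the ESD of the matrix $\Sigma_0$ in Definition~\ref{def:reg}, and let $\lceil C_0\log N\rceil\le q\le N$. With overwhelming probability, the output of Algorithm~\ref{alg:2} satisfies
\[
d_\infty(\widehat\mu,\mu_W)+d_1(\widehat\mu,\mu_W)+\|\widehat\varrho^{\,3}-\varrho_H^3\|_\infty+d_{\mathrm{Haus}}(\supp\widehat\varrho,\supp\varrho_H)\lesssim\frac{N^\epsilon}{\sqrt{Nq}},
\]
where $d_{\mathrm{Haus}}$ is the Hausdorff distance. In particular, $|\widehat\varrho-\varrho_H|$ obeys the same bound wherever $\varrho_H\gtrsim1$.
\end{theorem}

\begin{proof}
The constant $\eta_0$ is chosen in Step 2. Put $\delta=N^{\epsilon/2}(Nq)^{-1/2}$.

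\emph{Step 1: the fit on $Q$.} For $z\in Q$, the function $(x-z)^{-1}$ is analytic in a fixed neighborhood of $[0,L]$. If $C_0$ is large in terms of $\eta_0$, it is therefore within $1/N$ of a polynomial of degree $2n-1$ on $[0,L]$. By \eqref{eq:gauss}, on $\Xi$ we have
\[
\widehat m(z)=\frac1k\sum_{i\le k}\mathbf b_i^*(W-z)^{-1}\mathbf b_i+\OO(N^{-1}).
\]
Given $W$, the summands are independent, have mean $m_W(z)=N^{-1}\tr(W-z)^{-1}$, and are subgaussian at scale $N^{-1/2}$ \cite[Theorem 5.1.4]{V}. Hence $|\widehat m-m_W|\prec(Nk)^{-1/2}\prec(Nq)^{-1/2}$. The matrices $X^*\Sigma X$ and $X^*\Sigma_0X$ differ by rank at most $r$, so interlacing and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:rank}
d_\infty(\mu_W,\mu_H)\prec N^{-1}.
\end{equation}
A union bound over a net of $Q$ now shows that $\sup_Q|\widehat\omega-\omega_H|\prec(Nq)^{-1/2}$.

By regularity, $H$ is then supported in $\mathcal S$, and its objective value in Step 3 of the algorithm is $\prec(Nq)^{-1/2}$. The same is therefore true of $\widehat H$. Both $\Phi_H$ and $\Phi_{\widehat H}$ are analytic, with bounded derivatives, on the $\tau_1/4$-neighborhood of $\omega_H(Q)$. Thus, with overwhelming probability, $\Psi=\Phi_{\widehat H}-\Phi_H$ satisfies
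\[
|\Psi|\le A\ \text{ on that neighborhood},\qquad|\Psi|\le\delta\ \text{ on }\omega_H(Q),
\]
where $A=A(\tau,\kappa,\tau_1)\ge1$. The rest of the proof is deterministic.

\emph{Step 2: continuation.} Let $Q_0=[0,L]+\ri[0,1]$. By Lemma~\ref{lem:basic}(b), $\omega_H(Q_0)$ lies within $C_1\eta_0^{1/3}$ of $\omega_H(Q)$, where $C_1=C_1(\tau,\kappa)$. Let $\mathcal V$ be the neighborhood of $\omega_H(Q)$ of radius $h=2C_1\eta_0^{1/3}$. By Lemma~\ref{lem:basic}(a), the continuum $\omega_H(Q)$ has diameter at least $L/2\ge1$. Take $R=\tau_1/8$, and choose $\eta_0$ so small that $h<R$ and $C\sqrt{h/R}\le\epsilon/2$. Since $\delta\ge1/N$, \eqref{eq:beurling} gives
\begin{equation}\label{eq:small}
|\Psi|\le\delta_1:=AN^{\epsilon}(Nq)^{-1/2}\quad\text{on }\mathcal V\supset\omega_H(Q_0).
\end{equation}

\emph{Step 3: the distribution function.} For $z\in Q_0$ with $\im z\ge2\delta_1$, let $z'=\Phi_{\widehat H}(\omega_H(z))$. By \eqref{eq:small}, $z'\in\C_+$. The uniqueness of $\omega_{\widehat H}$ gives
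\begin{equation}\label{eq:shift}
\omega_{\widehat H}(z')=\omega_H(z),\qquad|z'-z|\le\delta_1 .
\end{equation}
Apply Lemma~\ref{lem:basic}(b) to $\widehat H$, and use H\"older continuity when $\im z<2\delta_1$. We obtain
\begin{equation}\label{eq:omegadiff}
|\omega_{\widehat H}(z)-\omega_H(z)|\lesssim\delta_1(\im z+\delta_1)^{-2/3},\qquad z\in Q_0 .
\end{equation}
By \eqref{eq:m}, the same bound holds for $m_{\widehat H}-m_H$ when $\re z\ge\ell$. For $x\in[\ell,L]$, integrate this difference along the path $x\to x+\ri\to L+\ri\to L$ and take imaginary parts. The singularity in \eqref{eq:omegadiff} is integrable, so $|\widehat\mu([x,L])-\mu_H([x,L])|\lesssim\delta_1$. Together with \eqref{eq:rank}, this bounds $d_\infty$, and on $\Xi$ it bounds $d_1$.

\emph{Step 4: the density.} Let $f_H=(\im(-1/\omega_H))^3$, so that $f_H=(\pi c\varrho_H)^3$ on $[\ell,L]$. By Lemma~\ref{lem:basic}(b), $|\nabla f_H|\lesssim(\im\omega_H)^2|\omega_H'|\lesssim1$ near this interval, and likewise for $\widehat H$. For $z=x+2\ri\delta_1$, \eqref{eq:shift} gives $f_{\widehat H}(z')=f_H(z)$. Hence $|f_{\widehat H}(x)-f_H(x)|\lesssim\delta_1$.

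\emph{Step 5: the support.} Let $x\in[2\ell,L/2]$ satisfy $\dist(x,\supp\varrho_H)>8\delta_1$. By \eqref{eq:rho} and Schwarz reflection, $\omega_H$ extends analytically to $B(x,8\delta_1)$. On this disc,
\[
g(z)=\Phi_{\widehat H}(\omega_H(z))=z+\Psi(\omega_H(z))
\]
is analytic, real on the real axis, and within $\delta_1$ of $z$. So $g(x_1)=x$ for some real $x_1$ with $|x_1-x|\le\delta_1$, and $g'(x_1)>0$ by Cauchy's estimate. As $\omega_H'(x_1)\ge0$, the real point $u=\omega_H(x_1)$ has $\Phi_{\widehat H}'(u)>0$. Lemma~\ref{lem:basic}(c) gives $x\notin\supp\widehat\varrho$. By \eqref{eq:omegadiff}, we also have $\omega_{\widehat H}(Q_0)\subset\mathcal V$, so the argument applies with $H$ and $\widehat H$ exchanged.
\end{proof}

Once the support is known, outliers can be counted in every gap. Unlike in \cite{ADT}, no condition on their spacing is needed.

\begin{corollary}
In the setting of Theorem~\ref{thm:regular}, fix $\varpi,D>0$. Let $\mathcal A$ be the event that the number $r_W$ of eigenvalues of $W$ at distance more than $\varpi$ from $\{0\}\cup\supp\varrho_H$ is at most $r$, and that all of them are at distance more than $2\varpi$. Using $\OO(\log N)$ products, one can compute $\widehat r$ with $\mathbb P(\mathcal A\cap\{\widehat r\ne r_W\})\le N^{-D}$.
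\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:2} with $q=\lceil C_0\log N\rceil$. Let $A_0$ and $A_1$ be the subsets of $[0,L]$ at distance at most $4\varpi/3$, respectively at least $5\varpi/3$, from $\{0\}\cup\supp\widehat\varrho$. On $\mathcal A\cap\Xi$ and the event of Theorem~\ref{thm:regular}, the $r_W$ outliers lie in $A_1$ and all other eigenvalues lie in $A_0$.

On $A_0\cup A_1$, the indicator of $A_1$ is a combination of $\OO(1)$ step functions with jumps at distance at least $\varpi/6$ from both sets. It is therefore within $N^{-2}$ of a polynomial $f$ of degree $\OO(\log N)$. Let $Z$ be an independent $N\times k$ standard Gaussian matrix, with $k=r+\lceil4D\rceil$. Then $\|Z^*f(W)Z-\Gamma\Gamma^*\|\prec N^{-1}$, where $\Gamma$ is, given $W$, a $k\times r_W$ standard Gaussian matrix. Its least singular value is below $t$ with probability $\OO(t^{k-r+1})$. Let $\widehat r$ be the number of eigenvalues of $Z^*f(W)Z$ above $N^{-1/2}$.
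\end{proof}

\section{Optimality among adaptive algorithms}\label{sec:lower}

\subsection{A comparison theorem for Wishart sums}
For real $n>p-1$, the Wishart law $\mathcal W_p(n)$ has density $f_n(V)\propto(\det V)^{(n-p-1)/2}e^{-\tr V/2}$ on the positive definite $p\times p$ matrices. We write $d_{\mathrm{TV}}$ for total variation distance.

\begin{theorem}\label{thm:wishart}
Fix $\epsilon>0$ and an integer $J\ge1$. Let $d\ge1$ be an integer, and let $\zeta_0,\dots,\zeta_K\in\R$ and $\vartheta_0,\dots,\vartheta_K\in[-2,2]$ satisfy $\sum_i\vartheta_i\zeta_i^j=0$ for $0\le j\le Jd$. For $t\in[0,1]$, let $V_i\sim\mathcal W_p(m(3+t\vartheta_i))$ be independent, and set
\[
\mathcal Z_t=\Big(\sum_{i=0}^K\zeta_i^jV_i\Big)_{0\le j\le d}.
\]
If $m\ge m_0(J,\epsilon)$ and $p\le m^{1-\epsilon}$, then
\[
d_{\mathrm{TV}}(\mathcal Z_0,\mathcal Z_1)\le C(J,\epsilon)\,(K+1)\,m\,p^2\,(p/m)^{(J+1)/2}.
\]
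\end{theorem}

\begin{proof}
We split the score of the Wishart family into a part that $\mathcal Z_t$ cannot see and a small remainder. Let $V\sim\mathcal W_p(n)$ with $m\le n\le5m$. Put $\chi=\sqrt{p/m}$ and $\Lambda=\log\det V-\E\log\det V$, so that $\partial_nf_n=\Lambda f_n/2$.

\emph{Step 1: the invisible part.} Let $\partial$ be the symmetric matrix of operators $\frac{1+\delta_{ab}}2\,\partial/\partial V_{ab}$, and for $1\le j\le J$ put
\[
s_j=f_n^{-1}\tr\big((-2\partial)^j\big)f_n,\qquad R=\Lambda-\sum_{j\le J}s_j/j .
\]
Each $s_j$ is a polynomial of degree at most $j$ in the entries of $V^{-1}$, and its coefficients have absolute sum at most $m^{C_J}$. For large $m$, the density $f_n$ vanishes to order more than $J$ at the boundary of the cone. Integration by parts gives, for small symmetric $P$,
\begin{equation}\label{eq:ibp}
\E\big[s_je^{\tr PV/2}\big]=\tr(P^j)\,\E e^{\tr PV/2}.
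\end{equation}
Write $\Lambda^{(i)},s_j^{(i)},R^{(i)}$ for these functions of $V_i$. Let $P(\zeta)$ be a polynomial of degree at most $d$ with small symmetric matrix coefficients. Then
\[
\E\Big[\sum_i\vartheta_is_j^{(i)}\,e^{\sum_l\tr P(\zeta_l)V_l/2}\Big]=\Big(\sum_i\vartheta_i\tr\big(P(\zeta_i)^j\big)\Big)\E\,e^{\sum_l\tr P(\zeta_l)V_l/2}=0,
\]
because $\tr(P(\zeta)^j)$ has degree at most $Jd$. The exponents range over all small linear functionals of $\mathcal Z_t$. By the uniqueness of Laplace transforms, $\E[\sum_i\vartheta_is_j^{(i)}\mid\mathcal Z_t]=0$. Hence, for measurable $\varphi$ with $|\varphi|\le1$,
\[
\Big|\frac{\dd}{\dd t}\E\varphi(\mathcal Z_t)\Big|=\frac m2\Big|\E\Big[\varphi(\mathcal Z_t)\sum_i\vartheta_iR^{(i)}\Big]\Big|\le m(K+1)\max_i\|R^{(i)}\|_{L^2}.
\]
It remains to show that $\|R\|_{L^2}\lesssim p^2\chi^{J+1}$.

\emph{Step 2: the remainder has no components of low degree.} We use the generating function of the Laguerre polynomials of matrix argument \cite{He}. For small symmetric $Y$, set $P=I-(I+Y)^{-1}$ and
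\[
\mathcal L_Y=\det(I+Y)^{-n/2}e^{\tr PV/2}.
\]
This is the likelihood ratio of the Wishart law with scale $I+Y$. From $\E e^{\tr PV/2}=\det(I-P)^{-n/2}$ we get
\begin{equation}\label{eq:kernel}
\E[\mathcal L_Y\mathcal L_{Y'}]=\det(I-YY')^{-n/2}.
\end{equation}
Let $\mathcal L_Y^{(k)}$ be the part of $\mathcal L_Y$ that is homogeneous of degree $k$ in $Y$, and let $\mathcal H_k$ be the span of these functions as $Y$ varies. Each $\mathcal L_Y^{(k)}$ is a polynomial in $V$ with leading part $(\tr YV)^k/(2^kk!)$. So $\mathcal H_0+\dots+\mathcal H_k$ is the space $\mathrm{Pol}_k$ of all polynomials of degree at most $k$. By \eqref{eq:kernel}, the spaces $\mathcal H_k$ are mutually orthogonal. The projection $\Pi_kF$ of $F\in L^2$ onto $\mathcal H_k$ is thus determined linearly by the degree $k$ part of $Y\mapsto\E[F\mathcal L_Y]$. Now
\[
\E[\Lambda\mathcal L_Y]=\log\det(I+Y)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\tr Y^k=\sum_{j\ge1}\frac{\tr P^j}j .
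\]
By \eqref{eq:ibp},
\[
\E[R\mathcal L_Y]=\sum_{j>J}\frac{\tr P^j}j=\sum_{k>J}a_k\tr Y^k,
\]
where $a_k$ depends only on $k$ and $J$. Consequently,
\begin{equation}\label{eq:proj}
\Pi_kR=0\quad(k\le J),\qquad\Pi_kR=(-1)^{k-1}ka_k\,\Pi_k\Lambda\quad(k>J).
\end{equation}

\emph{Step 3: polynomial approximation.} Let $E=V/n-I$. For each fixed $a$,
\begin{equation}\label{eq:moments}
\big\|\,\|E\|\,\big\|_{L^a}\lesssim\chi,\qquad\big\|\,\|(I+E)^{-1}\|\,\big\|_{L^a}\lesssim p .
\end{equation}
For the first bound, the eigenvalues of $V$ have the law of those of $BB^*$, where $B$ is bidiagonal with independent chi entries \cite{DE}. The parameters are $n,\dots,n-p+1$ on the diagonal and $p-1,\dots,1$ below it, so $\|B-\sqrt nI\|$ is $\OO(\sqrt p)$ in $L^a$. For the second bound, each diagonal entry of $V^{-1}$ is the reciprocal of a chi-squared variable with $n-p+1$ degrees of freedom, and $\|V^{-1}\|\le\tr V^{-1}$.

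The Taylor polynomial of degree $k-1$ approximates $\log\det(I+E)$ with error at most $p\|E\|^k(1+\|(I+E)^{-1}\|)$. So for each fixed $k\ge1$,
\begin{equation}\label{eq:Lam}
\|\Pi_k\Lambda\|_{L^2}\le\dist_{L^2}(\Lambda,\mathrm{Pol}_{k-1})\lesssim p^2\chi^k .
\end{equation}
Next, replace $V^{-1}$ by $n^{-1}\sum_{i<l}(-E)^i$ in $s_j$. By \eqref{eq:moments}, this gives
\[
\dist_{L^2}(s_j,\mathrm{Pol}_{Jl})\le C(J,l)\,m^{C'_J}\chi^l,
\]
with $C_J'$ independent of $l$. Since $\chi\le m^{-\epsilon/2}$, there is $J'=J'(J,\epsilon)$ with $\dist_{L^2}(R,\mathrm{Pol}_{J'})\lesssim\chi^{J+1}$. By \eqref{eq:proj} and \eqref{eq:Lam}, the components of $R$ of degree at most $J'$ have total norm $\OO(p^2\chi^{J+1})$.
\end{proof}

\subsection{Two indistinguishable populations}
We recall the reduction to block Krylov data.

\begin{lemma}[{\cite{CDLLN}; see also \cite[Lemma 6.3]{BN}}]\label{lem:krylov}
Let $S=O\mathsf DO^*$, where $\mathsf D$ is a fixed $N\times N$ diagonal matrix and $O$ is Haar orthogonal. Let $p^2<N$, and let $\mathbf g_1,\dots,\mathbf g_p$ be independent standard Gaussian vectors. For every deterministic adaptive algorithm making $p$ products with $S$, there is a procedure, not depending on $\mathsf D$, that turns $(S^j\mathbf g_i)_{0\le j\le p,\,1\le i\le p}$ into a sample from the joint law of its queries and answers.
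\end{lemma}

Fix $\zeta_*=\zeta_*(\tau)\ge6$ with $\tau^{-1}((\zeta_*-1)^2-1)^{-2}\le1/4$, and assume from now on that
\[
\kappa\ge\kappa_0(\tau):=(\zeta_*+1)^2 .
\]
For $0\le i\le K$, let $\zeta_i=\zeta_*+\cos(i\pi/K)$. Let $\vartheta_i=2(-1)^i$ for $0<i<K$, and $\vartheta_0=1$, $\vartheta_K=(-1)^K$. The discrete orthogonality of cosines and a direct summation give
\begin{equation}\label{eq:theta}
\sum_{i=0}^K\vartheta_i\zeta_i^j=0\quad(0\le j<K),\qquad\sum_{i=0}^l\vartheta_i=(-1)^l\quad(0\le l<K).
\end{equation}
Let $m$ be an integer with $3m(K+1)\le N$. For $t\in\{0,1\}$, let $S_t$ have Haar eigenvectors independent of $X$, the eigenvalue $\zeta_i$ with multiplicity $m(3+t\vartheta_i)$, and all other eigenvalues equal to $1$. Then $\Sigma=S_t^2\in\cP$. Denote its ESD by $H_t$, and write $\Phi_t,\omega_t,m_t,\mu_t$ for the associated objects. With $w=m/N$ and $\sigma_i=\zeta_i^2$, we have
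\begin{equation}\label{eq:Phidiff}
\Phi_1(u)-\Phi_0(u)=c\,w\,u^2\sum_{i=0}^K\frac{\vartheta_i}{u-\sigma_i}.
\end{equation}

\begin{lemma}\label{lem:indist}
Fix $\epsilon\in(0,1/3)$ and put $J=\lceil2/\epsilon\rceil$. Let $q\le N^{1/3-\epsilon}$, $K=4Jq+1$ and $m\gtrsim N/K^2$. Suppose that $\mathcal C$ contains all realizations of $S_0^2$ and $S_1^2$, and that $d_1(\mu_0,\mu_1)\ge N^{-3/4}$. Then $\cE(q,\mathcal C)\ge d_1(\mu_0,\mu_1)/3$.
\end{lemma}

\begin{proof}
Condition on $X$ and on the seed. A product with $W=S_tXX^*S_t$ costs two products with $S_t$, so Lemma~\ref{lem:krylov} applies with $p=2q$. The Krylov vectors have a rotationally invariant joint law, so they can be generated from their Gram matrix. That matrix is determined by
\[
(\mathbf g_a^*S_t^j\mathbf g_b)_{a,b\le p}=V_*+\sum_{i=0}^K\zeta_i^jV_i,\qquad0\le j\le d:=4q .
\]
Here the $V_i\sim\mathcal W_p(m(3+t\vartheta_i))$ are independent. The matrix $V_*$ comes from the eigenvalue $1$; it is independent of the $V_i$ and its law does not depend on $t$.

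We have $p/m\lesssim q^3/N\le N^{-3\epsilon}$ and $Kmp^2\lesssim N^2$. By Theorem~\ref{thm:wishart}, the outputs of any $q$-query algorithm under $t=0$ and $t=1$ are $\OO(N^{-1})$ apart in total variation. Suppose the algorithm had error at most $d_1(\mu_0,\mu_1)/3$ with probability $2/3$ throughout $\mathcal C$. By Lemma~\ref{lem:local}, choosing the closer of $\mu_0$ and $\mu_1$ would then identify $t$ with probability at least $2/3-o(1)$ in both cases. This is a contradiction.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as} holds with $\kappa\ge\kappa_0(\tau)$, and fix $\epsilon>0$. For every admissible law of the entries and all large $N$:
\begin{enumerate}
\item[(a)] $\cE(q,\cP)\gtrsim q^{-2}$ for $1\le q\le N^{1/3-\epsilon}$.
\item[(b)] If $\tau_1$ is small enough in terms of $\tau$, there is a constant $C$ such that
\[
\cE(q,\cP)\ge\cE(q,\cR)\gtrsim e^{-Cq}+(Nq)^{-1/2}\quad\text{for }1\le q\le N^{1-\epsilon}.
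\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The bound $q^{-2}$.} Take $K$ as in Lemma~\ref{lem:indist} and $m=\lfloor\gamma N/K^2\rfloor$, where $\gamma$ is a small constant. The constants in this paragraph do not depend on $\gamma$. For $K/4\le l<3K/4$, let $U_l$ be the middle third of $(\sigma_{l+1},\sigma_l)$. Then $|U_l|\asymp1/K$, and $|u-\sigma_i|\gtrsim(1+|i-l|)/K$ for $u\in U_l$. For small $\gamma$, both $t\in\{0,1\}$ and all $u\in U_l$ therefore satisfy
\[
0\le1-\Phi_t'(u)\le\tfrac14+CwK^2\le\tfrac12,\qquad\Phi_t(u)/u\ge1-CwK\log K>0 .
\]
The sequence $i\mapsto(u-\sigma_i)^{-1}$ is $\OO(K)$ and is monotone on each side of $l$. Summation by parts in \eqref{eq:Phidiff}, using \eqref{eq:theta}, gives $|\Phi_1-\Phi_0|\le CwK\le C\gamma/K$ on $U_l$. So, for small $\gamma$, the interval $\Phi_0(U_l)\cap\Phi_1(U_l)$ has length $\gtrsim1/K$. For $x$ in this interval, Lemma~\ref{lem:basic}(c) and \eqref{eq:theta} give
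\[
\mu_t((x,\infty))=3w(l+1)+t(-1)^lw .
\]
In particular, these intervals are disjoint for different $l$, and on each of them the two distribution functions differ by $w$. Thus $d_1(\mu_0,\mu_1)\gtrsim w$. With $\gamma$ now fixed, $w\asymp q^{-2}$, and Lemma~\ref{lem:indist} proves (a).

\emph{The bound $e^{-Cq}$.} We may assume $C\ge1$ and $e^{-Cq}\ge(Nq)^{-1/2}$. Then $q\le\log N$ and $e^{-Cq}\ge N^{-3/4}$. Use Lemma~\ref{lem:indist} with $\epsilon=1/6$ and $m=\lfloor N/(6K+6)\rfloor$. The atom of $H_t$ at $1$ has mass at least $1/2$. The other atoms have mass $\gtrsim1/K$ and spacing $\lesssim1/K$. By Lemma~\ref{lem:basic}(d), both $H_t$ are regular if $\tau_1$ is small.

By \eqref{eq:theta}, the rational function $\sum_i\vartheta_i/(\xi-\zeta_i)$ is $\OO(\xi^{-K-1})$ at infinity. Therefore
\[
\sum_{i=0}^K\frac{\vartheta_i}{\xi-\zeta_i}=\frac{A_K}{\prod_i(\xi-\zeta_i)},\qquad A_K=\prod_{i=1}^K(\zeta_0-\zeta_i)=K2^{2-K}.
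\]
Take $\xi=\sqrt L$ and use $2\xi/(\xi^2-\zeta^2)=(\xi-\zeta)^{-1}+(\xi+\zeta)^{-1}$ in \eqref{eq:Phidiff}. This gives
\[
|\Phi_1(L)-\Phi_0(L)|\gtrsim wA_K\Big(\prod_i(\xi-\zeta_i)^{-1}-\prod_i(\xi+\zeta_i)^{-1}\Big)\ge e^{-C'K}.
\]
Let $x_t=\Phi_t(L)\ge L$. By Lemma~\ref{lem:basic}(c), $\omega_0(x_0)=\omega_1(x_1)=L$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:m},
\[
|x_1-x_0|\le2|\omega_1(x_0)-\omega_0(x_0)|\lesssim|m_1(x_0)-m_0(x_0)|\lesssim d_1(\mu_0,\mu_1).
\]
Hence $d_1(\mu_0,\mu_1)\ge e^{-Cq}$ for a suitable constant $C$, and Lemma~\ref{lem:indist} applies.

\emph{The bound $(Nq)^{-1/2}$.} Let $Z$ be a GOE matrix independent of $X$, with off-diagonal variance $1/N$. Take $\Sigma=S^2$, where $S=(4+t)I+Z$, $t\in\{0,t_1\}$ and $t_1=(Nq)^{-1/2}/5$. With probability $1-o(1)$, we have $I\preceq S\preceq7I$. By the semicircle law and the convergence of the extreme eigenvalues, the ESD of $\Sigma$ also gives mass $\gtrsim\tau_1^{3/2}$ to the $\tau_1$-neighborhood of each of its atoms, with an absolute constant. So $\Sigma\in\cR$ with probability $1-o(1)$ if $\tau_1$ is small.

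As before, it suffices to allow $2q$ products with $S$. We may take the queries $\mathbf v_1,\mathbf v_2,\dots$ to be orthonormal. Let $P_k$ project onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_{k-1}$. Given the past, $(I-P_k)S\mathbf v_k$ is known. By the rotational invariance of the GOE, $P_kS\mathbf v_k$ is Gaussian with mean $(4+t)\mathbf v_k$ and covariance $(P_k+\mathbf v_k\mathbf v_k^*)/N$; see \cite{SER}. Each product thus contributes $Nt_1^2/4$ to the Kullback--Leibler divergence. By Pinsker's inequality, the two transcripts are at most $1/10$ apart in total variation.

On the other hand, a variance computation shows that, in probability,
\[
\int x\,\mu_W(\dd x)=N^{-1}\tr S^2+\OO(N^{-1})=(4+t)^2+1+\OO(N^{-1}).
\]
Since $Nt_1\to\infty$, an algorithm with error at most $t_1$ on $\cR$ would identify $t$ with probability at least $2/3-o(1)$ in both cases. This is a contradiction.
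\end{proof}

\begin{remark}
The proofs of the lower bounds still apply if the algorithm is given $X$ and may multiply by $\Sigma^{1/2}$. Some lower bound on $\kappa$ is necessary in (a): if $\kappa\le1+\sqrt\tau/2$, then every $\Sigma\in\cP$ has a regular ESD with $\tau_1=\sqrt\tau/2$, by Lemma~\ref{lem:basic}(d). We do not know whether the factor $\log q$ in Theorem~\ref{thm:general} is necessary.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:local}}\label{sec:app}

We add the columns of $X$ one at a time while removing their deterministic equivalents. Such an interpolation is used at real spectral parameters by Cheng and Montanari \cite{CM}. The way errors are propagated below follows the method of characteristics \cite{HL}. We will show that
\begin{equation}\label{eq:local}
|m_W(z)-m_H(z)|\prec(N\eta)^{-1},\qquad z=x+\ri\eta,\quad\ell/2\le x\le2L,\quad0<\eta\le1 .
\end{equation}
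Since $\varrho_H$ is bounded, the Helffer--Sj\"ostrand argument \cite[proof of Theorem 2.8]{BK} turns \eqref{eq:local} into $|\mu_W(U)-\mu_H(U)|\prec N^{-1}$, simultaneously for all intervals $U\subset[\ell,L]$. On $\Xi$, this is the lemma.

\emph{Step 1: the interpolation.} Put $s=z/\omega_H(z)$ and $\theta=-\im s$. From \eqref{eq:Phi}, \eqref{eq:m} and Lemma~\ref{lem:basic}(a),
\[
m_H=\frac1N\tr(s\Sigma-z)^{-1},\qquad\frac1s=1+\frac1M\tr\Sigma(s\Sigma-z)^{-1},\qquad|s|\asymp1,\qquad\eta\lesssim\theta\asymp\im m_H\lesssim1 .
\]
Fix a small $\epsilon>0$, and suppose first that $N\eta\im m_H\ge N^\epsilon$. Let $\mathbf y_j$ be the columns of $\Sigma^{1/2}X$. For $0\le k\le M$ and $T\in\{\Sigma,I\}$, set
\[
G_k=\Big(\sum_{j\le k}\mathbf y_j\mathbf y_j^*+\big(1-\tfrac kM\big)s\Sigma-z\Big)^{-1},\qquad
\eta_k=\frac\eta\kappa+\big(1-\tfrac kM\big)\theta,\qquad g_k(T)=\frac{\tr TG_k}M .
\]
Then $g_M(I)-g_0(I)=c(m_W-m_H)$. Let $\Delta_k=g_k(\Sigma)-g_0(\Sigma)$. Let $k_*$ be the first $k$ with $|\Delta_k|>N^{\epsilon/2}/(M\eta_k)$, or $\infty$ if there is none. This threshold is $\OO(N^{-\epsilon/2}\theta)$.

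\emph{Step 2: one increment.} Condition on $\mathbf y_1,\dots,\mathbf y_{k-1}$, assume $k\le k_*$, and write $\mathbf y=\mathbf y_k$. Put $B=(G_k^{-1}-\mathbf y\mathbf y^*)^{-1}$, which does not depend on $\mathbf y$, and $\beta=\tr(\Sigma B)/M$. Then
\begin{equation}\label{eq:res}
B-G_{k-1}=\frac sMB\Sigma G_{k-1},\qquad G_k-B=-\frac{B\mathbf y\mathbf y^*B}{1+\mathbf y^*B\mathbf y}.
\end{equation}
Each $G\in\{G_{k-1},B,G_k\}$ satisfies $-\im G^{-1}\succeq\eta_k\Sigma$. Hence
\begin{equation}\label{eq:ward}
\|G\|\le\eta_k^{-1},\qquad\|G\|_F^2\le\tr\Sigma G\Sigma G^*\le\eta_k^{-1}\im\tr\Sigma G .
\end{equation}
As $\im g_0(\Sigma)=\theta/|s|^2$, we get $\|G_{k-1}\|_F^2\lesssim M\theta/\eta_k$. By \eqref{eq:res}, the same bound holds for $B$, and $|\beta-g_{k-1}(\Sigma)|\lesssim\theta/(M\eta_k)$. With $\alpha=(1+\beta)^{-1}$, it follows that
\begin{equation}\label{eq:alpha}
\alpha=s\,(1+\OO(N^{-\epsilon/2})),\qquad\im\beta=\theta|s|^{-2}(1+\OO(N^{-\epsilon/2})).
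\end{equation}

Let $t=\tr(TB\Sigma B)/M$, so that $|t|\lesssim\theta/\eta_k$. Let $\psi^2=\theta/(M\eta_k)\lesssim N^{-\epsilon}$. Define $\xi_1=\mathbf y^*B\mathbf y-\beta$ and $\xi_2=\mathbf y^*BTB\mathbf y-t$. These variables are centered. The moment bound for quadratic forms \cite[Lemma B.26]{BS} gives, for each fixed $a$,
\[
\|\xi_1\|_{L^a}\lesssim\|B\|_F/M\lesssim\psi,\qquad\|\xi_2\|_{L^a}\lesssim\psi/\eta_k .
\]
The variable $(1+\beta+\xi_1)^{-1}=1-\mathbf y^*G_k\mathbf y$ is $\OO(1)$ with overwhelming probability, and is always $\OO(1+N\|\mathbf y\|^2)$. So all its moments are $\OO(1)$. We expand
\[
\frac{t+\xi_2}{1+\beta+\xi_1}=\alpha t+(\alpha\xi_2-\alpha^2t\xi_1)+\frac{\alpha^2t\xi_1^2-\alpha\xi_1\xi_2}{1+\beta+\xi_1}.
\]
Also, $\tr(TB\Sigma G_{k-1})/M=t+\OO(\theta/(M\eta_k^2))$ and $s-\alpha=s\alpha(\beta-g_0(\Sigma))$. Inserting these into \eqref{eq:res} gives
\begin{equation}\label{eq:incr}
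M\big(g_k(T)-g_{k-1}(T)\big)=\gamma_k\Delta_{k-1}+d_k+r_k,\qquad\gamma_k=s\alpha t,
\end{equation}
where $d_k=\alpha^2t\xi_1-\alpha\xi_2$ is a martingale difference and
\[
\|d_k\|_{L^a}^2\lesssim\frac\theta{M\eta_k^3},\qquad\|r_k\|_{L^a}\lesssim\frac\theta{M\eta_k^2},\qquad|\gamma_k|\lesssim\frac\theta{\eta_k}.
\]
For $T=\Sigma$, \eqref{eq:ward} gives $|t|\le\im\beta/\eta_k$. By \eqref{eq:alpha}, the constant in the last bound is then almost one:
\begin{equation}\label{eq:sharp}
|\gamma_k|\le(1+\epsilon_N)\,\theta/\eta_k,\qquad0\le\epsilon_N\lesssim N^{-\epsilon/2}.
\end{equation}

\emph{Step 3: summation.} We have $\eta_{j-1}-\eta_j=\theta/M\lesssim\eta_j$. Hence $\sum_{j\le k}(\theta/M)\eta_j^{-b}$ is $\OO(\eta_k^{1-b})$ for $b=2,3$, and is $\OO(\log N)$ for $b=1$. Let $Z_k=M^{-1}\sum_{j\le k\wedge k_*}(d_j+r_j)$. The Burkholder and Minkowski inequalities give $\|Z_k\|_{L^a}\lesssim1/(M\eta_k)$. So with overwhelming probability, $|Z_k|\le N^{\epsilon/4}/(M\eta_k)$ for all $k$ and both choices of $T$.

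Take $T=\Sigma$ and $k\le k_*$. Then $|\Delta_k|\le|Z_k|+S_k$, where $S_k=M^{-1}\sum_{j\le k}|\gamma_j\Delta_{j-1}|$. Since $1+\theta/(M\eta_k)=\eta_{k-1}/\eta_k$, \eqref{eq:sharp} gives
\[
S_k\le\Big(\frac{\eta_{k-1}}{\eta_k}\Big)^{1+\epsilon_N}S_{k-1}+\frac{2\theta}{M\eta_k}|Z_{k-1}| .
\]
The products telescope, and $(\eta_0/\eta_M)^{\epsilon_N}\le2$ for the sequence $(\eta_k)$ of Step 1. Therefore
\[
S_k\lesssim\sum_{j\le k}\frac{\eta_j}{\eta_k}\cdot\frac\theta{M\eta_j}\cdot\frac{N^{\epsilon/4}}{M\eta_j}\lesssim\frac{N^{\epsilon/4}\log N}{M\eta_k}.
\]
So $|\Delta_k|$ stays below the threshold, and $k_*=\infty$. Summing \eqref{eq:incr} with $T=I$ now gives $|m_W-m_H|\lesssim N^{\epsilon/2}/(N\eta)$ with overwhelming probability.

\emph{Step 4: smaller $\eta$.} For any Stieltjes transform $m$, the function $\eta\im m(x+\ri\eta)$ is nondecreasing in $\eta$, and $|m'|\le\im m/\eta$. Define $\eta_*\in(0,1)$ by $N\eta_*\im m_H(x+\ri\eta_*)=N^\epsilon$. Steps 1--3 cover $\eta\ge\eta_*$. With overwhelming probability, they also imply that $\eta\im m\lesssim N^{\epsilon-1}$ for both $m=m_W$ and $m=m_H$, and all $\eta\le\eta_*$. Integrating the derivative bound down from $\eta_*$ gives $|m_W-m_H|\lesssim N^\epsilon/(N\eta)$. Since $\epsilon$ is arbitrary, \eqref{eq:local} follows.\qed

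\end{document}
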